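# Re-weighting by Performance: A Sharp Threshold for AdaRank-Style Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the limits of the re-weighting rule of AdaRank, which weights a training query by the performance of the current model on it. We allow the weight to be any function of the performance of $r$ linear combinations of the features selected so far. As in AdaRank, where $r=1$, the weak ranker is the best single feature and the output is linear. We work with binary features and with lists made of one relevant and one irrelevant block, a setting in which AdaBoost succeeds. For $k$ features satisfying the weak learning condition, we prove an all-or-nothing threshold. If $k$ is large and $r\le\log_2k-12$, there is a training set on which no such algorithm ranks more than a fraction $1/2+O(\sqrt{\ln k/k})$ of the queries correctly, in any number of rounds. If $r\ge\lceil\log_2k\rceil+1$, an algorithm of this kind ranks every training query correctly within $k$ rounds. For weak rankers of edge $\gamma$, any fixed accuracy strictly between $1/2$ and $1$ takes $r=\Theta(\log\min\{k,1/\gamma\})$. For $r=1$, the best possible guarantee is the one already attained in the first round.

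**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to rank, Boosting, Lower bounds

## 1. INTRODUCTION

A boosting algorithm must decide which training instances deserve attention. AdaBoost [9] decides by looking at margins. AdaRank, proposed by Xu and Li [20] for document retrieval, looks at the performance measure itself. A query receives weight proportional to $e^{-E}$, where $E$ is the average precision or NDCG of the current model on that query. The rule is attractive because it treats the measure as a black box.

Xu and Li observe that this rule differs from an update that accumulates the performance of all earlier weak rankers. They also prove a bound on training performance, but it contains correction terms that depend on the run. The bound therefore does not say whether consistently good weak rankers lead to a good model. Nor does it say whether other step sizes, another function in place of $e^{-E}$, or a few more evaluations of the measure would help.

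We answer these questions by counting the performance values on which the weight of a query may depend. We call a linear ranker evaluated for this purpose a *probe*. AdaRank uses one probe per round, and the accumulating update uses up to $k$, one for each feature. For two-block lists with binary features, defined in Section 3.1, we prove the following about training accuracy.

- With one probe, no algorithm can guarantee an improvement over its first weak ranker, however good the weak rankers are.
- For large $k$, up to $\log_2k-12$ probes can leave every algorithm near chance, although a perfect combination of the features exists.
- With $\lceil\log_2k\rceil+1$ probes, the weak learning condition always yields a perfect model.

The lower bounds use AdaRank's own weak learner and place no limit on rounds or computation. They apply to MAP, NDCG and the other usual measures, at every list length.

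Section 2 reviews related work. Section 3 gives the model, the algorithm and the theorems. Section 4 constructs the hard training sets, and Section 5 concludes. The proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Information Retrieval

RankBoost [8] weights document pairs by their score differences and inherits the analysis of AdaBoost. AdaRank [20] weights whole queries, and its training bound is the result closest to ours. Jung and Tewari [13] give upper and lower bounds for online boosting in multi-label ranking. Rudin and Wang [18] show that convex surrogates can be poor proxies for rank statistics. The obstacle studied here is different: it arises when the true measure is the only source of the weights.

### 2.2 Machine Learning

Known lower bounds for boosting concern the number of rounds [7], parallelism [14], the sample complexity of AdaBoost [12], and the number of weak hypotheses in a weighted vote [1]. Another line of work determines which weak learning guarantees can be boosted at all [16, 3]. On our training sets the guarantee is boostable, a weighted vote suffices, and rounds are free, so those results give no obstruction. Breiman's half-and-half bagging [2] is an early scheme that, like AdaRank, weights examples by the correctness of the current ensemble. We know of no earlier bounds on the number of probes.

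Several of our tools are borrowed. Our algorithms are totally corrective in the sense of [15, 4], meaning that they seek a distribution on which no selected feature is useful. The new step is to describe such a distribution with logarithmically many probes. Defeating all weighted votes by counting their sign patterns is standard; see [1]. Our split into concentrated and spread vectors follows Rudelson and Vershynin [17], and linear independence of all small sets of columns of a random sign matrix is studied in [6]. The cyclic matrix in Lemma 2 appears in [16], and exponentially small margins are classical [10].

## 3. OUR RESULTS: BOOSTING WITH PROBES

### 3.1 General Framework

A *two-block training set* has $m$ queries and $k$ features. The list of each query consists of a block of $n^+\ge1$ relevant documents and a block of $n^-\ge1$ irrelevant documents, in either order. On each query, each feature equals 1 on one block and 0 on the other. All training sets in this paper are of this form.

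Let $y_i=+1$ if the first block of query $i$ is the relevant one, and $y_i=-1$ otherwise. Let $x_i\in\{\pm1\}^k$ be the feature vector of the first block minus that of the second, and put $z_i=y_ix_i$.

A linear ranker $f\in\mathbb R^k$ sorts the documents by score and leaves ties in list order. Its *outcome* on query $i$ is
$$o_i(f)=y_i\,\mathrm{sgn}\langle f,x_i\rangle,\qquad \mathrm{sgn}\,0=+1 .$$
The ranker is *right* on the query if $o_i(f)=+1$, and its *accuracy* is the fraction of queries on which it is right. Note that
$$o_i(f)=+1\Rightarrow\langle f,z_i\rangle\ge0,\qquad o_i(f)=-1\Rightarrow\langle f,z_i\rangle\le0. \tag{1}$$

Let $E$ be any measure that depends only on the ranked sequence of relevance labels. It takes one value $E^+$ when the ranker is right and another value $E^-$ when it is wrong, and we assume $E^+>E^-$. For example, MAP with one relevant document among $n$ has $E^+=1$ and $E^-=1/n$. The mean performance of a ranker is
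$$E^-+(E^+-E^-)\cdot\text{accuracy},$$
so statements about accuracy translate to every such measure.

The *edge* of feature $\ell$ under a distribution $P$ on the queries is $\sum_iP(i)z_{i\ell}$. The weak learner returns a feature of largest edge, with ties broken arbitrarily. This is the feature of best weighted performance, as in Section 3.6 of [20]. For $\gamma>0$, the training set is *$\gamma$-weak* if under every $P$ some feature has edge at least $\gamma$.

**Definition.** Let $r\ge1$. In each round, an *$r$-probe booster* chooses linear combinations $f^1,\dots,f^r$ of the features returned so far and a table $w:\{\pm1\}^r\to[0,\infty)$. It calls the weak learner on
$$P(i)\propto w\big(o_i(f^1),\dots,o_i(f^r)\big), \tag{2}$$
where the weights must not all vanish. It finally outputs a linear combination of the returned features.

The probes and the table may change in every round and may be chosen with full knowledge of the training set. Coefficients may have either sign. AdaRank is the 1-probe booster whose probe is the current model and whose table is $w(\pm1)=\exp(-E^\pm)$.

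### 3.2 Algorithm

Figure 1 shows the booster that attains the threshold. It divides the queries into layers by a flag, that is, a decreasing chain of subspaces. The weight of a query depends only on its layer and on one sign. With $d$ selected features there are at most $d$ layers, and the probes spell out the layer number in binary.

> **Input:** a two-block training set.
>
> Let $P$ be uniform and $A=\emptyset$.
>
> **Repeat**
> - Call the weak learner on $P$ and add the returned feature to $A$.
> - If some $f$ supported on $A$ has $\langle f,z_i\rangle>0$ for all $i$, **output** $f$ and stop.
> - Otherwise build $\lceil\log_2|A|\rceil+1$ probes and a table under which every feature of $A$ has edge zero (Lemma 4 in the appendix).
> - Update $P$ by (2).

**Figure 1: The FlagRank algorithm.**

### 3.3 Theoretical Analysis

On a $\gamma$-weak training set, the feature chosen under uniform weights has accuracy at least $(1+\gamma)/2$. One probe guarantees nothing more.

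**THEOREM 1.** *For all $0<\gamma<\gamma'<1$ there is a $\gamma$-weak two-block training set on which every 1-probe booster has accuracy at most $(1+\gamma')/2$.*

Our main lower bound allows logarithmically many probes.

**THEOREM 2.** *There are absolute constants $k_0$ and $C$ with the following property. Let $k\ge k_0$, $1\le r\le\log_2k-12$ and $1\le L\le k/3$ be integers, and put $\gamma=(k(3L)^r)^{-C}$. Then there is a $\gamma$-weak two-block training set, with at most $k$ features and at most $\gamma^{-2}$ queries, on which every $r$-probe booster has accuracy at most*
$$\frac12+\sqrt{\frac{2\ln(eL)}{L}} .$$

For fixed $L$, both the size of this training set and $1/\gamma$ are polynomial in $k$. The next two theorems give the matching algorithms.

**THEOREM 3.** *On every $\gamma$-weak two-block training set with $k$ features, whatever the value of $\gamma>0$, FlagRank reaches accuracy 1 within $k$ rounds. It uses at most $\lceil\log_2k\rceil+1$ probes per round.*

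**THEOREM 4.** *For $0<\gamma\le1$ and $0<\varepsilon\le1/2$ there is a booster with at most*
$$\log_2(1/\gamma)+\log_2\ln(1+4/\varepsilon^2)+4$$
*probes that reaches accuracy above $1-\varepsilon$ within $k$ rounds on every $\gamma$-weak two-block training set with $k$ features.*

**COROLLARY 5.** *The following hold for two-block training sets.*

*(a) Let $k\ge k_0$, and consider the sets with at most $k$ features that are $\gamma$-weak for some $\gamma>0$. The best accuracy that $r$ probes can guarantee is at most $1/2+O(\sqrt{\ln k/k})$ for $r\le\log_2k-12$. It equals 1 for $r\ge\lceil\log_2k\rceil+1$.*

*(b) There is an absolute constant $c>0$ such that, for all $r\ge1$ and $0<\gamma<1$, some $\gamma$-weak set holds every $r$-probe booster to accuracy at most $1/2+4\gamma^{c/r}$.*

*(c) Fix $1/2<a<1$. The least $r$ that guarantees accuracy $a$ on all $\gamma$-weak sets with at most $k$ features is $\Theta(\log\min\{k,1/\gamma\})$, as this minimum tends to infinity.*

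### 3.4 Consequences for AdaRank

Xu and Li bound the mean training performance from below by
$$1-\prod_{t}e^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.$$
Here $\varphi(t)$ is the weighted performance of the $t$-th weak ranker, and $\delta^t_{\min}$ measures the failure of $E$ to be additive. One would like to replace this by a bound that depends on the quality of the weak rankers alone.

Theorem 1 determines the best such bound. Let $(E^++E^-)/2<\varphi<E^+$, and suppose that every distribution on the queries admits a feature of weighted performance at least $\varphi$. This guarantees mean performance $\varphi$ and no larger value.

The conclusion is unchanged under line search, shrinkage, re-fitting of all coefficients, or a different weight function, since all of these are 1-probe boosters. By Theorem 2, consulting any fixed number of earlier models does not restore boosting either.

### 3.5 Differences from AdaBoost

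A two-block training set is a binary classification problem with examples $(x_i,y_i)$. If it is $\gamma$-weak, AdaBoost with the same weak learner reaches accuracy 1 in $O(\gamma^{-2}\ln m)$ rounds [9]. Its weights $\exp(-\langle f,z_i\rangle)$ are determined by the outcomes of the individual selected features, so it is a $k$-probe booster.

The parameter $r$ thus interpolates between the two updates contrasted in Section 3.5 of [20]. Corollary 5(a) locates the transition between them to within an additive constant.

## 4. HARD TRAINING SETS

### 4.1 Common Setting

Both constructions start from a *base set* whose features we call *decoys*. No combination of decoys is accurate, yet some decoy has a positive edge under every distribution that the booster can form. We then add features that make the set $\gamma$-weak but are never selected.

A *gadget of value $\theta$* is a $\pm1$ matrix in which every column has mean $\theta$ and some convex combination of the columns is at least $\theta$ in every row. To *complete* a base set with a gadget $G$, replace each query by one copy for each row of $G$. Then add one feature for each column $\ell$, with $z$-value $G_{b\ell}$ on copy $b$.

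**LEMMA 1.** *Suppose that on a base set every distribution of the form (2) gives some decoy an edge greater than $\theta>0$. Then its completion with a gadget of value $\theta$ is $\gamma$-weak for $\gamma=\theta$, and every $r$-probe booster receives only decoys on it.*

**LEMMA 2.** *There is a gadget of every rational value in $(0,1)$. For each integer $t\ge0$ there is a gadget with $2t+1$ columns, $2^{t+1}-1$ rows, and value $1/(2^{t+1}-1)$.*

Completion does not change the accuracy of a combination of decoys.

### 4.2 A Base Set for One Probe

Let $\gamma'$ be rational. There are two decoys and three types of queries.

| Type | $x$ | $y$ | Fraction of queries |
|---|---|---|---|
| $U$ | $(1,1)$ | $+1$ | $\gamma'$ |
| $V_+$ | $(1,-1)$ | $+1$ | $(1-\gamma')/2$ |
| $V_-$ | $(1,-1)$ | $-1$ | $(1-\gamma')/2$ |

To make progress, a booster must shift weight from $U$ to both $V_+$ and $V_-$. A single probe always groups $U$ with one of the two.

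### 4.3 A Base Set for Many Probes

Given $k$, $r$ and $L$, put
$$D=\lfloor k/3\rfloor,\qquad N=LD,\qquad M=N(3L)^{200r}. \tag{3}$$
There are $N$ types. For each type $j$, choose independently and uniformly a vector $x_j\in\{\pm1\}^D$, a label $y_j\in\{\pm1\}$, and a multiplicity $\mu_j\in\{M+1,\dots,2M\}$. The base set has $\mu_j$ queries of type $j$. The decoys are the $D$ coordinates and their negations.

The random labels keep every linear ranker near chance. The random multiplicities prevent the booster from cancelling all $D$ edges at once, because its table has only $2^r$ entries and its probes produce too few partitions of the types.

### 4.4 Discussions

The lower bounds hold for any class of ranking problems that contains the two-block sets. The upper bounds show that they are tight on two-block sets, and make no claim about general lists. The constants in Theorem 2 are large and have not been optimized.

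The hard sets contain many queries that agree on all decoys, and rule (2) gives such queries equal weight. An algorithm that reads margins, adds independent noise to each query, or gives the weak learner a random subsample falls outside the model. These are therefore natural places to look for a repair of AdaRank.

## 5. CONCLUSION AND FUTURE WORK

We have determined how many evaluations of a performance measure are needed to set the weights of a linear booster on two-block training sets. One evaluation guarantees nothing beyond the first round. Near $\log_2k$ evaluations, the worst-case training accuracy jumps from almost chance to 1.

Two questions remain open. We do not know whether the bound $\gamma^{c/r}$ of Corollary 5(b) is attainable up to the constant in the exponent. We also do not know whether $O(\log(1/\gamma))$ probes can reach a fixed accuracy in a number of rounds independent of $k$.

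## APPENDIX

### A. Proofs of Lemmas 1 and 2 and Theorem 1

**PROOF OF LEMMA 1.** A convex combination of the added features has $z$-value at least $\theta$ on every query. Under any distribution, one of them therefore has edge at least $\theta$.

Suppose that only decoys have been returned so far. Then (2) gives equal weight to all copies of a base query. Every added feature has edge exactly $\theta$, while some decoy has a larger edge. The next feature returned is therefore a decoy, and the claim follows by induction. □

**PROOF OF LEMMA 2.** For rational $\theta$, write $(1+\theta)/2=p/q$. Take the $q\times q$ circulant matrix with $p$ entries $+1$ in each row and column. All its row and column means equal $\theta$.

For the second claim, start with $G_0=(1)$. The matrix $G_{t+1}$ has the rows $(g,1,-1)$ and $(g,-1,1)$ for each row $g$ of $G_t$, and one further row $(-1,\dots,-1,1,1)$. By induction the dimensions are as stated and every column sums to 1.

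Suppose $G_t$ has $n$ rows and the convex combination $\alpha$ is at least $1/n$ in each. Give the old columns the coefficients $\frac{n}{2n+1}\alpha$, and give each new column the coefficient $\frac{n+1}{2(2n+1)}$. This convex combination is at least $1/(2n+1)$ in every row of $G_{t+1}$. □

**PROOF OF THEOREM 1.** By increasing $\gamma$ and decreasing $\gamma'$ slightly, we may assume that both are rational. Take the base set of Section 4.2. Every linear ranker is right on exactly one of $V_+$ and $V_-$, so its accuracy is at most $(1+\gamma')/2$.

For the same reason, one probe gives a common weight $u$ to $U$ and to one of $V_\pm$, and a weight $v$ to the other. The better decoy then has edge
$$\frac{\gamma'u+\frac{1-\gamma'}2|v-u|}{u+\frac{1-\gamma'}2(v-u)}\ \ge\ \gamma'>\gamma .$$
Complete the set with a gadget of value $\gamma$ and apply Lemma 1. □

### B. Proof of Theorem 2

We use three standard facts. In the first two, $\xi$ is a uniformly random sign vector.

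- *Erdős [5].* If at least $j\ge1$ entries of $u$ have absolute value at least $\tau>0$, then
$$\Pr(|\langle\xi,u\rangle|<\tau)\le2^{-j}\tbinom j{\lfloor j/2\rfloor}\le\min\{1/2,\,j^{-1/2}\}.$$
- *Hoeffding [11].* For $t>0$, $\Pr(\langle\xi,u\rangle\ge t)\le\exp(-t^2/(2\|u\|_2^2))$.
- *Sauer [19].* On $N\ge D$ points of $\mathbb R^D$, the maps $x\mapsto\mathrm{sgn}\langle f,x\rangle$ produce at most $(eN/D)^D$ sign patterns.

**LEMMA 3.** *Let $D\le N\le D^2$ and $s=\lfloor D/50\rfloor$, and let $Z$ be a uniformly random $D\times N$ sign matrix. With probability tending to 1 as $D\to\infty$, uniformly in $N$, every $v$ with at most $s$ nonzero entries satisfies*
$$\|Zv\|_\infty\ge N^{-3}\|v\|_\infty. \tag{4}$$

**PROOF.** Call $u\in[-1,1]^N$ a *grid vector* if its entries are multiples of $N^{-4}$. At most $(N(2N^4+1))^t\le N^{6t}$ grid vectors have $t$ or fewer nonzero entries. Apply Erdős's inequality to each of the $D$ independent rows and take a union bound. This gives two statements.

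(i) Every grid vector with at most $N^{1/4}$ nonzero entries, one of them $\pm1$, has $\|Zu\|_\infty\ge1$. This fails with probability at most $N^{6N^{1/4}}2^{-D}$.

(ii) Every grid vector with at most $s$ nonzero entries, more than $N^{1/4}$ of them of absolute value at least $N^{-2}$, has $\|Zu\|_\infty\ge N^{-2}$. This fails with probability at most $N^{6s-D/8}\le N^{-D/200}$.

Both probabilities tend to zero because $N\le D^2$. Assume (i) and (ii). Let $\|v\|_\infty=1$, and round $v$ toward zero to a grid vector $u$.

If more than $N^{1/4}$ entries of $u$ have absolute value at least $N^{-2}$, then (ii) gives $\|Zv\|_\infty\ge N^{-2}-N\cdot N^{-4}\ge N^{-3}$.

Otherwise, replace the entries of $u$ of absolute value below $N^{-2}$ by zero. The result is covered by (i), and it differs from $v$ by at most $N^{-2}$ in each entry. Hence $\|Zv\|_\infty\ge1-1/N\ge N^{-3}$. □

**PROOF OF THEOREM 2.** Take the random base set of Section 4.3, and note that $D\le N\le D^2$ and $N\le M$. Let $Z$ have columns $z_j=y_jx_j$. It is a uniformly random sign matrix. All estimates below hold for large $k$, uniformly in $r$ and $L$.

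*Step 1: every combination of decoys is inaccurate.* Fix the $x_j$ and the $\mu_j$. We have
$$\frac{(\sum_j\mu_j)^2}{\sum_j\mu_j^2}\ge\frac{\sum_j\mu_j}{2M}\ge\frac N2 .$$
For a fixed sign pattern $\sigma$, Hoeffding's inequality gives
$$\Pr_y\Big(\sum_j\mu_jy_j\sigma_j\ge\tau\sum_j\mu_j\Big)\le e^{-\tau^2N/4}.$$
Take $\tau^2=8\ln(eL)/L$ and sum over the at most $(eL)^D$ patterns of linear rankers. With probability at least $1-e^{-D}$, every linear ranker has accuracy at most $(1+\tau)/2$. This is the bound in the theorem.

*Step 2: some decoy always has an edge.* Now fix $x_j$ and $y_j$ so that (4) holds, and let $\mu$ be random. Any $r$ probes partition the types into at most $2^r$ classes according to their outcomes. The family of possible partitions does not depend on $\mu$, and by (3) its size is at most
$$(eL)^{Dr}\le M^{D/200}.$$

Call $w\in[0,1]^N$ *admissible* if $\max_jw_j=1$ and $w$ is constant on the classes of one of these partitions. Every distribution of the form (2) arises from an admissible $w$. Put
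$$X(w)=\sum_j\mu_jw_jz_j .$$
We claim that, with probability tending to 1,
$$\|X(w)\|_\infty\ge N^{-8}/3\quad\text{for all admissible }w. \tag{5}$$

Call an entry of $w$ *large* if it is at least $N^{-5}$. Suppose first that $w$ has fewer than $s$ large entries. Apply (4) to the vector $(\mu_jw_j)_j$ restricted to those entries, and bound the other entries trivially. For every $\mu$ this gives
$$\|X(w)\|_\infty\ge MN^{-3}-2MN^{-4}\ge N^{-8}.$$

Suppose next that $w$ has at least $s$ large entries. Round its entries up to multiples of $M^{-11}$. The result $\hat w$ is admissible and has at least $s$ large entries. Since $2^r\le k/4096\le D/1200$, the number of possible $\hat w$ is at most
$$M^{D/200}(M^{11}+1)^{2^r}\le M^{D/200+12\cdot2^r}\le M^{3D/200}.$$

Fix one such $\hat w$, a set $S$ of $s$ of its large entries, and all $\mu_j$ with $j\notin S$. Two different choices of $(\mu_j)_{j\in S}$ give values of $X(\hat w)$ that differ by $Zv$, where $v$ is supported on $S$ and $\|v\|_\infty\ge N^{-5}$. By (4), these values are at distance at least $N^{-8}$. So at most one of the $M^s$ choices gives $\|X(\hat w)\|_\infty<N^{-8}/2$.

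The probability that this happens for some $\hat w$ is at most
$$M^{3D/200-s}\le M^{1-D/200},$$
which tends to zero. Finally,
$$\|X(w)-X(\hat w)\|_\infty\le2MN\cdot M^{-11}\le2N^{-9},$$
and (5) follows.

*Step 3: completion.* For large $k$, some base set satisfies both the conclusion of Step 1 and (5). The decoys are closed under negation, and $\sum_j\mu_jw_j\le2MN$. Every distribution of the form (2) therefore gives some decoy an edge of at least
$$\frac{N^{-8}}{6MN}>M^{-11}.$$

Complete the set with the second gadget of Lemma 2, using the least $t$ with $2^{t+1}-1\ge M^{11}$. This gadget has at most $3M^{11}$ rows, and its value lies between $1/(3M^{11})$ and $M^{-11}$. By Lemma 1 the booster receives only decoys, so Step 1 bounds its accuracy.

It remains to check the parameters. Since $t=O(\log M)=O(\log^2k)$, the number of features is $2D+2t+1\le k$. From $M\le(k/9)(3L)^{201r}$ we get $3M^{11}\le1/\gamma$ with $C=2211$. Hence the set is $\gamma$-weak, and it has at most $2MN\cdot3M^{11}\le\gamma^{-2}$ queries. □

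### C. Proof of Theorem 3

In this section and the next, $z_i\in\{\pm1\}^d$ denotes the restriction to the $d\ge1$ features selected so far.

**LEMMA 4.** *If no $f\in\mathbb R^d$ has $\langle f,z_i\rangle>0$ for all $i$, then some distribution $P$ of the form (2), with $r=\lceil\log_2d\rceil+1$, satisfies $\sum_iP(i)z_i=0$.*

**PROOF.** By Gordan's theorem of the alternative, there is a nonzero $u\ge0$ with $\sum_iu_iz_i=0$. Let $W=\mathrm{span}\{z_i:u_i>0\}$ and $I=\{i:z_i\in W\}$.

Write $-\sum_{i\in I}z_i=\sum_ib_iz_i$ with $b$ supported on the support of $u$. For large $K$, the numbers $1+b_i+Ku_i$ with $i\in I$ are positive, and they are the coefficients of a vanishing combination of the $z_i$. Scale them into $(0,1]$ and subtract 1. This gives numbers $g_i$ with
$$|g_i|<1\quad(i\in I),\qquad\sum_{i\in I}(1+g_i)z_i=0. \tag{6}$$

*The layers.* Put $I_1=I$. Given a nonempty $I_j$, let $p=\sum_{i\in I_j}g_iz_i$. Change $g$ on $I_j$ so as to minimize $c_j=\max_{i\in I_j}|g_i|$ while keeping $p$ fixed. This preserves (6).

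There is a nonzero $f_j\in\mathrm{span}\{z_i:i\in I_j\}$ with
$$\sum_{i\in I_j}g_i\langle f_j,z_i\rangle=c_j\sum_{i\in I_j}|\langle f_j,z_i\rangle|. \tag{7}$$
If $c_j=0$, any nonzero vector of the span will do. Otherwise, by minimality, $p/c_j$ lies on the relative boundary of the zonotope $\{\sum_{i\in I_j}t_iz_i:|t_i|\le1\}$, and we take $f_j$ to be an outer normal there.

Put $B_j=\{i\in I_j:\langle f_j,z_i\rangle\ne0\}$ and $I_{j+1}=I_j\setminus B_j$. Since $|g_i|\le c_j$ on $I_j$, equation (7) forces
$$g_i=c_j\sigma_i\quad\text{for }i\in B_j,\qquad\text{where }\sigma_i=\mathrm{sgn}\langle f_j,z_i\rangle .$$
Later steps leave these values unchanged. The dimension of the span drops at each step and no $z_i$ is zero, so at most $\dim W$ layers exhaust $I$.

If some queries lie outside $I$, they form one more layer $B_0$. In that case $\dim W<d$. Choose $f_0\perp W$ with $\langle f_0,z_i\rangle\ne0$ for all $i\in B_0$, and put $\sigma_i=\mathrm{sgn}\langle f_0,z_i\rangle$ there. Such an $f_0$ exists because $W^\perp$ is not a finite union of proper subspaces.

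There are at most $d$ layers in all. Give weight 0 to the queries of $B_0$, and weight $1+c_j\sigma_i>0$ to $i\in B_j$ for $j\ge1$. By (6), every selected feature has edge zero under these weights.

*The probes.* Since $d\le2^{r-1}$, we can give the layers distinct codewords $a_j\in\{\pm1\}^r$ with first entry $+1$. Define
$$f^b=\sum_ja_{jb}\,\eta^jf_j,\qquad b=1,\dots,r .$$
For $i\in B_j$ we have $\langle f_l,z_i\rangle=0$ whenever $l<j$, and $\langle f_j,z_i\rangle\ne0$. For small enough $\eta>0$, the number $\langle f^b,z_i\rangle$ is therefore nonzero with sign $a_{jb}\sigma_i$.

By (1), the vector of outcomes on query $i$ is $\sigma_ia_j$. Its first entry gives $\sigma_i$, and the vector then gives $j$. The weight is thus a function of the outcomes. □

**PROOF OF THEOREM 3.** After each update, all selected features have edge zero by Lemma 4. The weak learner returns a feature of edge at least $\gamma>0$, which must be new. The algorithm therefore stops within $k$ rounds, and by (1) its output is right on every query. □

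### D. Proof of Theorem 4

**LEMMA 5.** *Let $J_i$ be closed bounded intervals and let $c_i\in J_i$. Suppose the vector equation $\sum_iw_ia_i=p$ has a solution with all $w_i\in J_i$. Then there are such a solution $w$ and a vector $\nu$ with $w_i\ge c_i$ whenever $\langle\nu,a_i\rangle\ge0$, and $w_i\le c_i$ whenever $\langle\nu,a_i\rangle\le0$.*

**PROOF.** Let $w$ minimize $\frac12\sum_i(w_i-c_i)^2$ among the solutions. The constraints are linear, so there is a Lagrange multiplier $\nu$ such that $w$ minimizes
$$\sum_i\Big[\tfrac12(w_i-c_i)^2-w_i\langle\nu,a_i\rangle\Big]$$
over $\prod_iJ_i$. Hence $w_i$ is the point of $J_i$ nearest to $c_i+\langle\nu,a_i\rangle$. □

**PROOF OF THEOREM 4.** The first round uses uniform weights. After each round, consider
$$Q=\Big\{w\in[0,1]^m:\sum_iw_i=\varepsilon m\Big\}.$$
Suppose no $w\in Q$ has $\sum_iw_iz_i=0$. By separation, some $f$ has $\sum_iw_i\langle f,z_i\rangle>0$ for all $w\in Q$. Fewer than $\varepsilon m$ queries then have $\langle f,z_i\rangle\le0$, since otherwise some $w\in Q$ would be supported on them. We output $f$.

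In the remaining case we construct a distribution under which every selected feature has edge below $\gamma$. The next feature is then new, which bounds the number of rounds by $k$.

*Two probes keep the total weight large.* Apply Lemma 5 with $a_i=(z_i,1)$, $p=(0,\varepsilon m)$, $J_i=[0,1]$ and $c_i=\varepsilon/2$. Write $\nu=(f,\beta)$. Use the probes $f+\beta h$ and $f-\beta h$, where $h$ is the unit vector of a selected feature. Their inner products with $z_i$ are $\langle f,z_i\rangle+\beta$ and $\langle f,z_i\rangle-\beta$, in some order.

Call query $i$ *heavy* if $\beta\ge0$ and at least one probe is right on it, or if $\beta<0$ and both are right. By (1), $\langle\nu,a_i\rangle\ge0$ on heavy queries and $\langle\nu,a_i\rangle\le0$ on the others.

Replace $J_i$ by $[\varepsilon/2,1]$ for heavy queries and by $[0,\varepsilon/2]$ for the others. The solution from Lemma 5 lies in these intervals and has sum $\varepsilon m$. At least $\varepsilon m/2$ queries are therefore heavy. With $\rho=\varepsilon^2/4$, every vector in $\prod_iJ_i$ now has sum at least $\rho m$.

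*Each further probe bisects all intervals.* Put $\Lambda=\ln(1+1/\rho)$ and $b=\lfloor\log_2(\Lambda/\gamma)\rfloor+2$. Repeat the following $b$ times.

1. For $J_i=[l_i,u_i]$, define $c_i\in J_i$ by $(c_i+\rho)^2=(l_i+\rho)(u_i+\rho)$.
2. Apply Lemma 5 with $a_i=z_i$ and $p=0$, and use $\nu$ as a probe.
3. Replace $J_i$ by $[c_i,u_i]$ if the probe is right on query $i$, and by $[l_i,c_i]$ otherwise.

By (1), the intervals always contain a solution of $\sum_iw_iz_i=0$. Each interval is a function of the outcomes on its query.

At the end, $\ln\frac{u_i+\rho}{l_i+\rho}\le\kappa$, where $\kappa=2^{-b}\Lambda<\gamma/2$. Hence $u_i-l_i\le\kappa(u_i+\rho)$. Take $P(i)\propto u_i$. Comparing $u$ with a solution $w$ in the final intervals shows that every selected feature has edge at most
$$\frac{\sum_i(u_i-l_i)}{\sum_iu_i}\le\kappa\Big(1+\frac{\rho m}{\sum_iu_i}\Big)\le2\kappa<\gamma .$$
The number of probes is $b+2\le\log_2(\Lambda/\gamma)+4$. □

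### E. Proof of Corollary 5

Part (a) follows from Theorem 2 with $L=\lfloor k/3\rfloor$, together with Theorem 3.

For the other parts, apply Theorem 2 with $\max\{k_0,4096\}\cdot(3L)^r$ in place of $k$, and use $\ln(eL)\le2\sqrt L$. This gives an absolute constant $C'$ with the following property. For all $r,L\ge1$ there is a $(3L)^{-C'r}$-weak set, with at most $(3L)^{C'r}$ features, on which every $r$-probe booster has accuracy at most $1/2+2L^{-1/4}$.

For (b), take $L=\lfloor\gamma^{-1/(C'r)}/3\rfloor$ and $c=1/(4C')$. If $L\ge1$, the set is $\gamma$-weak and $L\ge\gamma^{-1/(C'r)}/6$, so $2L^{-1/4}\le4\gamma^{c/r}$. If $L=0$, the claimed bound exceeds 1 and there is nothing to prove.

For (c), fix $L$ with $1/2+2L^{-1/4}<a$. Then $r$ probes do not suffice whenever $(3L)^{C'r}\le\min\{k,1/\gamma\}$. The matching upper bound follows from Theorem 3 and from Theorem 4 with $\varepsilon=1-a$. □
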